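# On the Poisson Quasimetric Embedding of Hitting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson Quasimetric Embeddings (PQEs) model an asymmetric distance as an average of random orders. Their distortion guarantee grows with treewidth, and some quasimetrics force polynomial distortion. We show that expected hitting times escape this barrier. For any $n$ states of any finite irreducible Markov chain, they admit a PQE with distortion $O(\log n)$ and a single Poisson process per component. Their $\theta$-th powers, $0<\theta<1$, admit distortion $O(1/(1-\theta))$, independent of $n$. The main tool is a random order built from a spanning tree and a Poisson process of loops. It tracks all hitting probabilities of a killed chain at once, with universal constants and without reversibility.

## 1 Introduction

A particle in a current, a reader following hyperlinks, and an agent running a fixed policy all take different expected times to travel from $x$ to $y$ and from $y$ to $x$. These *hitting times* satisfy the triangle inequality. They are one of the examples with which Wang and Isola (2022) motivate quasimetric learning.

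Those authors introduce PQEs and prove that an $n$-point quasimetric of treewidth $t$ has a PQE with distortion $O(t\log^2 n)$, using $O(n)$ Poisson processes per component. This says little about hitting times. If all transition probabilities are positive, every triangle inequality among distinct states is strict, so the only graph on the states that realizes the distances is complete. Nor can a general theorem be much better in kind, since some quasimetrics require distortion $\tilde\Omega(n^{1/7})$ (Chuzhoy and Khanna, 2009; see Mémoli et al., 2016, Theorem 21).

We therefore ask: *can PQEs represent the hitting times of an arbitrary Markov chain?* They can, up to a logarithm. Our contributions are:

- We show that optimal control costs can need distortion $\Omega(n/k)$ with $k$ processes per component, and that hitting times have no exact representation in general (Section 3).
- We construct *loop quasipartitions*, random transitive relations that approximate the relation "a walk from $x$ visits $y$" (Section 4.2).
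- We show that discounted hitting times are exactly the hitting probabilities of another chain (Section 4.3).
- We deduce distortion bounds with $k=1$ and no dependence on treewidth (Section 4.4).

## 2 Preliminaries on PQEs and Markov Chains

**Quasipartitions.** A quasipartition of $\mathcal X$ is a function $\pi:\mathcal X^2\to\{0,1\}$ that vanishes on the diagonal and satisfies the triangle inequality. A *ranking* $R:\mathcal X\to\mathbb Z$ gives the quasipartition $\pi_R(x,y)=\mathbf 1[R(x)>R(y)]$. A *mixture* is a nonnegative linear combination.

**PQEs.** A PQE with $h$ components and $k$ processes per component has the form
$$\hat d(x,y)=\sum_{i\le h}\alpha_i\Big(1-\prod_{j\le k}\mathbb P[R_{ij}(x)\le R_{ij}(y)]\Big),\qquad \alpha_i\ge0,$$
where the random rankings $R_{ij}$ are Poisson counts. It is thus a mixture of quasipartitions. The variant PQE-LH, with encoder $f$, is
$$\hat d(x,y)=\sum_{i\le h}\alpha_i\Big(1-\exp\Big(-\sum_{j\le k}(f(x)_{ij}-f(y)_{ij})^+\Big)\Big).$$
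We allow any encoder on the finite set $\mathcal X$. The *distortion* of $\hat d$ with respect to $d$ is the least $D$ such that $d\le c\hat d\le Dd$ for some $c>0$.

**Fact 2.1 (From rankings to PQEs).** Let $|\mathcal X|=n$, and let $\rho$ be a mixture of quasipartitions of the form $\max_{j\le k}\pi_{R_j}$. Some PQE-LH with $h<n^2$ and $k$ processes per component satisfies $\rho\le\hat d\le\frac32\rho$.

Indeed, Carathéodory's theorem reduces the mixture to at most $n(n-1)$ terms, with weights $w_i$. Take $f_{ij}=2R_{ij}$ and $\alpha_i=w_i/(1-e^{-2})$.

**Hitting times.** For an irreducible chain with transition matrix $M$ on a finite set $V$, let $T_y\ge0$ be the first time at $y$, and put $H(x,y)=\mathbb E_xT_y$. Positive state costs $c(x)$ add no generality. Making the chain pause at $x$ with probability $1-\min c/c(x)$ turns expected costs into hitting times, up to scale.

**Definition 2.2 (Killed chain).** A killed chain is a substochastic matrix $P$ on $V$ with spectral radius below $1$. The missing probability leads to an absorbing state $\partial$. Its *hitting matrix* is
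$$F(x,y)=\mathbb P_x[T_y<\infty]=G(x,y)/G(y,y),\qquad G=(I-P)^{-1}.$$

## 3 Limits of PQEs

**Overview.** Two negative results delimit what can be hoped for. All proofs are in the appendix.

First, small $k$ is a severe restriction. Every finite quasimetric with finite distances is the optimal goal-reaching cost of a deterministic decision process, so the following bound applies to optimal control.

**Proposition 3.1 (Few processes).** For every $m\ge2$ and $\theta\in(0,1]$, there is a quasimetric $d$ on $2m$ points such that every PQE with $k$ processes per component has distortion at least $(m-1)/(2k)$ for $d^\theta$.

Second, a classical route is closed. For reversible chains, the spanning forest formula writes $H$ exactly as a mixture of two-valued rankings (Section 5). No such formula exists for general chains, even with arbitrary quasipartitions.

**Proposition 3.2 (No exact representation).** There are a five-state chain and a constant $D>1$ such that every PQE has distortion at least $D$ for its hitting times.

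## 4 Loop Quasipartitions

Given a killed chain, we seek a random quasipartition with $\mathbb E\pi\approx1-F$. We could run a walk from each $x$ and relate $x$ to the states it visits. This has the right marginals, but it is not transitive.

For an acyclic chain, coalescence repairs transitivity. Let each state choose one successor. This produces a tree rooted at $\partial$, in which $y$ is an ancestor of $x$ with probability exactly $F(x,y)$. The algorithm of Wilson (1996) produces such a tree for any killed chain, by erasing loops. The erased loops, however, matter.

### 4.1 A Toy Example

Let the chain move $a\to b\to c$. From $c$, it returns to $a$ with probability $1-\varepsilon$ and is killed otherwise. The tree is always $a\to b\to c\to\partial$. So $a$ is never an ancestor of $c$, although $F(c,a)=1-\varepsilon$. To recover this relation, the three states must usually be merged. We let random loops decide when.

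### 4.2 General Formulation

A *loop* is a path $\ell=(v_0,\dots,v_m=v_0)$ in $V$ with $m\ge1$. Write $w(\ell)$ for the product of the transition probabilities along a path. The *loop soup of intensity $s$* contains an independent Poisson number of copies of each loop, with mean $s\,w(\ell)/m$.

**Definition 4.1 (Loop quasipartition).** Sample Wilson's tree and an independent loop soup of intensity $s$. Let $\Gamma_x$ be the tree path from $x$ to $\partial$. The *anchor* $\sigma(x)$ is the last vertex of $\Gamma_x$ that lies on a common loop with $x$, or $x$ itself if there is none. Set
$$\pi(x,y)=\mathbf 1[\sigma(y)\notin\Gamma_{\sigma(x)}].$$

This is a quasipartition, since it compares anchors in the ancestor order.

**Theorem 4.2 (Hitting probabilities).** For every killed chain and all $x,y$, with $\varepsilon=1-F(x,y)$,
$$\begin{aligned}
s=1:&\qquad \varepsilon\le\mathbb E\,\pi(x,y)\le2\varepsilon\ln(e/\varepsilon),\\
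s=2:&\qquad \varepsilon^2\le\mathbb E\,\pi(x,y)\le5\varepsilon.
\end{aligned}$$
Moreover, every sample has the form $\pi=\max(\pi_{R_1},\pi_{R_2})$ for two rankings.

Here $0\ln(e/0)=0$. In the toy example the soup is empty with probability $\varepsilon^s$, and otherwise every anchor is $c$. Both lower bounds are therefore attained.

### 4.3 Discounted Hitting Times

The killed chain $\gamma M$ has hitting matrix $\mathbb E_x\gamma^{T_y}$. This does not locate $H$ at a given scale, because rare long trips may dominate the mean. We need the expectation inside the exponent, and a different chain provides it.

**Lemma 4.3 (Discounted means are hitting probabilities).** For $\gamma\in(0,1)$, the matrix $Z(x,y)=\gamma^{H(x,y)}$ is invertible, and
$$P_\gamma=I-(1-\gamma)Z^{-1}$$
is a killed chain with hitting matrix $Z$.

### 4.4 Theoretical Guarantees

Applying Theorem 4.2 to $P_\gamma$ and mixing over $\gamma$ gives our main result.

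**Theorem 4.4 (PQEs for hitting times).** Let $\mathcal X$ be any set of $n\ge2$ states of a finite irreducible Markov chain. Each of the following is achieved on $\mathcal X$ by a PQE-LH with $h<n^2$.

1. With $k=1$: distortion $O(\log n)$ for $H$.
2. With $k=1$: distortion $O(1/(1-\theta))$ for $H^\theta$, for any $\theta\in(0,1)$.
3. With $k=2$: the pointwise bounds $\varepsilon\le\hat d\le3\varepsilon\ln(e/\varepsilon)$, for any $\gamma\in(0,1)$ and either choice $\varepsilon(x,y)=1-\gamma^{H(x,y)}$ or $\varepsilon(x,y)=1-\mathbb E_x\gamma^{T_y}$.

All constants are universal. In particular, they do not depend on the total number of states or on the transition probabilities.

**Corollary 4.5 (Decompositions and commute times).** In the same setting:

1. For each $r>0$, some random quasipartition has $\pi(x,y)=1$ whenever $H(x,y)>r$, and $\mathbb E\pi\le O(\log n)\,H/r$.
2. For $\theta\in(0,1)$, the metric $(H(x,y)+H(y,x))^\theta$ embeds in $\ell_1$ with distortion $O(1/(1-\theta))$.

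## 5 Related Work

**Quasimetric embeddings.** Charikar et al. (2006) connect mixtures of quasipartitions to directed cut problems. Mémoli et al. (2016) prove the treewidth bound behind PQEs, and the analogue of Corollary 4.5(1) with $O(t\log n)$. Salmasi et al. (2017) treat treewidth two and bounded pathwidth, and Kawarabayashi and Sidiropoulos (2021) obtain polylogarithmic bounds for planar digraphs. These results restrict the graph, whereas ours restrict how distances arise from it. We know of no earlier subpolynomial bound for embedding general hitting times into such mixtures. Our summation over scales follows Bartal (1996) and Mémoli et al.

**Geometry of Markov chains.** Hitting times are ratios of spanning forest weights (Pitman and Tang, 2016; Chebotarev and Deza, 2018). Grouping forests by the vertex set $S$ of the tree rooted at $y$ gives $H(x,y)=\sum_{S\ni y,\,S\not\ni x}a_S(y)$. For reversible chains $a_S(y)$ does not depend on $y$, which yields an exact mixture. For general chains, Doyle and Steiner (2011) show that commute times are squared Euclidean distances. This gives Corollary 4.5(2) isometrically for $\theta\le1/2$. Our contribution there is the range $\theta>1/2$.

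**Trees, loops and matrices.** Loop soups are due to Lawler and Werner (2004). Their Markov chain version and its link to Wilson's algorithm are developed by Lawler and Limic (2010) and Le Jan (2011). Avena and Gaudillière (2013) study the roots and partitions of random forests. Our change of measure in Appendix B.1 is in the spirit of the path switching of Fomin (2001). Lemma 4.3 rests on a theorem of Chen (2004) about entrywise powers, extended by Dellacherie et al. (2009). To our knowledge, the anchor construction and Theorem 4.2 are new.

## 6 Implications

PQEs distinguish sharply between evaluation and control. With one Poisson process per component, they represent the goal-reaching costs of any fixed policy that induces an irreducible chain within $O(\log n)$. If the policy may depend on the goal, the same architecture can need distortion $\Omega(n)$.

Our results concern representation, and do not show that gradient descent finds these embeddings. We also do not determine whether the logarithm in Theorem 4.4(1) is necessary. Proposition 3.2 rules out distortion $1$, but a universal constant remains possible.

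# Appendix

## A Proofs for Section 3: Limits of PQEs

### A.1 Proposition 3.1: Few Processes

We use the standard example of Dushnik and Miller (1941). Take points $a_1,\dots,a_m,b_1,\dots,b_m$. Let $d^\theta(a_i,b_j)=m^{-3}$ for $i\ne j$, and let all other distances between distinct points be $1$. No two short steps can be consecutive, so $d$ is a quasimetric.

Every ranking $R$ satisfies
$$\sum_{i\ge2}\pi_R(a_i,b_i)\le\pi_R(b_1,a_1)+m\sum_{i\ne j}\pi_R(a_i,b_j).\tag{1}$$
This is clear if the last sum is nonzero. Otherwise, $R(a_i)>R(b_i)$ implies $R(a_j)\le R(b_i)<R(a_i)\le R(b_j)$ for every $j\ne i$. So the left side is at most $1$, and when it equals $1$ we have $\pi_R(b_1,a_1)=1$.

For $p_1,\dots,p_k\in[0,1]$, we have $\frac1k\sum p_j\le1-\prod(1-p_j)\le\sum p_j$. Hence for each PQE $\hat d$ there is a mixture of rankings $\rho$ with $\hat d\le\rho\le k\hat d$. If $d^\theta\le\hat d\le Dd^\theta$, then (1) applied to $\rho$ gives $m-1\le2kD$. ∎

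### A.2 Proposition 3.2: No Exact Representation

Take the cycle $0\to1\to2\to3\to4\to0$ with the extra arcs $0\to3$ and $1\to4$, and choose outgoing arcs uniformly. Give state $0$ cost $1$ and the other states cost $\delta$. As $\delta\to0$, the expected costs converge to a function $d$ with
$$d(1,0)=d(1,4)=d(2,3)=d(3,4)=0,\qquad d(0,2)=d(0,1)+d(1,2),\tag{2}$$
and with $d(0,4)=1$, $d(0,3)=4/3$ and $d(1,3)=2/3$.

Suppose $d$ is a mixture of quasipartitions. Each $\pi$ of positive weight then satisfies the equalities (2). We claim that
$$\pi(0,4)+\pi(1,3)\le\pi(0,3).$$
If $\pi(0,4)=0$, this follows from $\pi(1,0)=0$. If $\pi(0,4)=1$, the triangle inequality forces $\pi(0,1)=\pi(0,3)=1$. Then (2) gives $\pi(1,2)=0$, and so $\pi(1,3)=0$.

Summing the claim over the mixture gives $5/3\le4/3$, a contradiction. The mixtures form a closed cone, so for small $\delta>0$ the expected costs lie at positive distance from it. These costs are hitting times up to scale, and every PQE lies in the cone. ∎

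## B Proofs for Section 4: Loop Quasipartitions

### B.1 Theorem 4.2: Hitting Probabilities

**Standard facts.** We identify a path with its vertex set when convenient. For $A\subseteq V\cup\{\partial\}$, let $G^A$ be the Green function of the chain killed on $A$. Let $\Delta(A)>0$ be the determinant of $I-P$ restricted to $V\setminus A$. Cramer's rule gives $G^A(v,v)=\Delta(A\cup v)/\Delta(A)$ for $v\in V\setminus A$.

- **(F1)** Start the chain outside a set $B\ni\partial$ and stop it on $B$. Its loop erasure equals a given self-avoiding path $\zeta$, which starts at the initial state and meets $B$ exactly at its endpoint, with probability $w(\zeta)\Delta(B\cup\zeta)/\Delta(B)$ (Marchal, 2000; Lawler and Limic, 2010, Chapter 9).
- **(F2)** In Wilson's tree, for any $x,y$, the path $\Gamma_x$ is distributed as the loop erasure of the chain from $x$ to $\partial$. Given $\Gamma_x$, the vertex where $\Gamma_y$ joins it is distributed as the first hit of $\Gamma_x$ by the chain from $y$ (Wilson, 1996).
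- **(F3)** The loops avoiding $A$ have total mean $s\sum_{m\ge1}\operatorname{tr}\big((P|_{V\setminus A})^m\big)/m=-s\ln\Delta(A)$.

**Notation.** The case $x=y$ is trivial, so fix $x\ne y$. Define
$$\varphi(A)=\frac{G^A(y,y)}{G(y,y)},\qquad \psi(A)=\frac{G^{A\cup y}(x,x)}{G^{\{y\}}(x,x)},\qquad J(t)=\int_t^1 u^{s-2}\,du,$$
with $\varphi(A)=0$ if $y\in A$. By (F3) and inclusion–exclusion:

- If $y\notin A$, then $\varphi(A)^s$ is the probability that no loop meets both $y$ and $A$.
- If $x,y\notin A$, then $\psi(A)^s$ is the probability that no loop avoiding $y$ meets both $x$ and $A$.

Write $\Gamma_x=(\eta_0,\dots,\eta_L)$, with $\eta_0=x$ and $\eta_L=\partial$. Let $\xi_j=(\eta_j,\dots,\eta_L)$, $\varphi_j=\varphi(\xi_j)$ and $\psi_j=\psi(\xi_j)$. Both sequences are nondecreasing and end at $1$.

Define a measure on paths by $Q(\eta)=\mathbb P[\Gamma_x=\eta]\,\varphi(\eta)$. It vanishes if $y\in\eta$. Otherwise (F1) and (F2) give
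$$Q(\eta)=w(\eta)\,\Delta(\eta\cup y)/\Delta(\{y\}).\tag{3}$$
By (F1) with $B=\{y,\partial\}$, its total mass is the probability of reaching $\partial$ before $y$. Thus
$$\mathbb E\varphi_0=\varepsilon.\tag{4}$$

**Proof strategy.** The event $\pi(x,y)=1$ is the disjoint union of two events:

- $E_1$: the anchor $\sigma(y)$ is not on $\Gamma_x$;
- $E_2$: the anchor $\sigma(y)$ is on $\Gamma_x$, strictly before $\sigma(x)$.

We bound both in terms of $\varphi_0$, reading $0\cdot J(0)$ as $0$. The first bound holds conditionally on $\Gamma_x$. The second needs a change of measure to $Q$.

**Step 1: the event $E_1$.** Condition on $\Gamma_x$. If $y\in\Gamma_x$, then $E_1$ is impossible and $\varphi_0=0$.

Otherwise, let $p_j$ be the probability that $\Gamma_y$ joins at $\eta_j$, and let $q_j=\sum_{i\ge j}p_i$. When it joins at $\eta_j$, the event $E_1$ says that no loop meets both $y$ and $\xi_j$. Hence
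$$\mathbb P[E_1\mid\Gamma_x]=\sum_jp_j\varphi_j^s\ge\varphi_0^s.$$
By (4) and Jensen's inequality, $\mathbb P[E_1]\ge\varepsilon^s$. This proves both lower bounds.

The chain from $y$ hits $\xi_j$ before returning to $y$ with probability $1/G^{\xi_j}(y,y)$. One way to do so is to hit $\xi_0$ before returning, with the first hit lying in $\xi_j$. By (F2) and decomposition at the last visit to $y$, this has probability $q_j/G^{\xi_0}(y,y)$. Therefore $q_j\varphi_j\le\varphi_0$. Since $p_j=q_j-q_{j+1}$ and $\varphi_j\le1$,
$$\mathbb P[E_1\mid\Gamma_x]\le\int_0^1\min(1,\varphi_0/q)^s\,dq=\varphi_0\big(1+J(\varphi_0)\big).\tag{5}$$

**Step 2: decomposing $E_2$.** Suppose $E_2$ holds with $\sigma(x)=\eta_j$. Then $1\le j<L$, and $\xi_j$ lies on $\Gamma_y$ strictly after $\sigma(y)$. So $y\notin\xi_j$, and no loop meets both $y$ and $\xi_j$. Some loop meets both $x$ and $\eta_j$, and this loop must avoid $y$. Finally, no loop meets both $x$ and $\xi_{j+1}$.

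The tree, the loops through $y$, and the loops avoiding $y$ are independent. Consequently
$$\mathbb P[E_2]\le\sum_\xi\mathbb P[\Gamma_x\text{ ends with }\xi]\;\varphi(\xi)^s\big(\psi(\xi')^s-\psi(\xi)^s\big).\tag{6}$$
Here $\xi$ ranges over self-avoiding paths from some $u\in V$ to $\partial$ that avoid $x$ and $y$, and $\xi'$ is $\xi$ without $u$.

**Step 3: changing measure.** Fix such a path $\xi$. Let $\mathbb P'$ denote the chain killed on $\xi'$, and put
$$a=\mathbb P'_x[T_u<\infty],\quad a^\circ=\mathbb P'_x[T_u<T_y],\quad b=\mathbb P'_y[T_u<\infty],\quad c=\mathbb P'_u[T_x<T_y].$$
Sum over the initial segment from $x$ to $u$. Using (F1) with $B=\xi$, and (3) together with (F1) for $B=\xi\cup y$, we obtain
$$\mathbb P[\Gamma_x\text{ ends with }\xi]=a\,w(\xi)\frac{\Delta(\xi)}{\Delta(\emptyset)},\qquad Q[\text{ends with }\xi]=a^\circ w(\xi)\frac{\Delta(\xi\cup y)}{\Delta(\{y\})}.$$
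Thus
$$a^\circ\,\varphi(\xi)\,\mathbb P[\Gamma_x\text{ ends with }\xi]=a\,Q[\text{ends with }\xi].\tag{7}$$

The ratio $a/a^\circ$ can be large, so we control it together with the increment of $\psi$. Splitting the Green functions at the first visit to $u$ gives
$$\psi(\xi')-\psi(\xi)=a^\circ c\,\psi(\xi')\le a^\circ c,\qquad 1-\frac{\varphi(\xi)}{\varphi(\xi')}=b\,\mathbb P'_u[T_y<\infty].\tag{8}$$
In particular, terms of (6) with $a^\circ=0$ vanish. The strong Markov property gives
$$a-a^\circ\le b\,\mathbb P'_x[T_y<\infty],\qquad c\,\mathbb P'_x[T_y<\infty]\le\mathbb P'_u[T_y<\infty].$$
Together with (8), these imply $(a-a^\circ)c\le1-\varphi(\xi)/\varphi(\xi')$. Since $t\mapsto t^s$ is $s$-Lipschitz on $[0,1]$, we get for $a^\circ>0$
$$\frac a{a^\circ}\big(\psi(\xi')^s-\psi(\xi)^s\big)\le\psi(\xi')^s-\psi(\xi)^s+s\Big(1-\frac{\varphi(\xi)}{\varphi(\xi')}\Big).\tag{9}$$

**Step 4: telescoping.** Substitute (7) and (9) into (6), and regroup by the whole path:
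$$\mathbb P[E_2]\le\sum_{\eta\not\ni y}Q(\eta)\sum_{j=1}^{L-1}\varphi_j^{s-1}\Big(\psi_{j+1}^s-\psi_j^s+s\,\frac{\varphi_{j+1}-\varphi_j}{\varphi_{j+1}}\Big).$$
The $\psi$ terms sum to at most $1$. For the others,
$$\varphi_j^{s-1}\,\frac{\varphi_{j+1}-\varphi_j}{\varphi_{j+1}}\le\int_{\varphi_j}^{\varphi_{j+1}}t^{s-2}\,dt.$$
Hence $\mathbb P[E_2]\le\mathbb E[\varphi_0(1+sJ(\varphi_0))]$. Adding (5),
$$\mathbb E\pi(x,y)\le\mathbb E\big[\varphi_0\big(2+(s+1)J(\varphi_0)\big)\big].$$
For $s=2$ we have $J\le1$, and (4) gives $5\varepsilon$. For $s=1$ the right side is $2\,\mathbb E[\varphi_0\ln(e/\varphi_0)]$, which is at most $2\varepsilon\ln(e/\varepsilon)$ by concavity.

**Step 5: two rankings.** Number the tree in postorder twice, reversing the order of all children the second time. Call the numberings $N_1,N_2$. An ancestor follows its descendants in both, and two incomparable vertices appear in opposite orders. So $v\in\Gamma_u$ exactly when $N_i(u)\le N_i(v)$ for both $i$. Take $R_i=N_i\circ\sigma$. ∎

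### B.2 Lemma 4.3: Discounted Means Are Hitting Probabilities

An *inverse M-matrix* is an invertible nonnegative matrix whose inverse has nonpositive off-diagonal entries. We use the following result.

**Theorem B.1 (Chen, 2004; see also Dellacherie et al., 2009).** For every integer $N\ge1$, the entrywise $N$-th power of an inverse M-matrix is an inverse M-matrix.

Call an inverse M-matrix $U$ a *potential* if also $U^{-1}\mathbf 1\ge0$. Equivalently, $\begin{pmatrix}U&\mathbf 1\\0&1\end{pmatrix}$ is an inverse M-matrix. This bordering commutes with entrywise powers, so Theorem B.1 also holds for potentials. Every hitting matrix is a potential, because $F^{-1}=\operatorname{diag}(G)(I-P)$.

Apply this to the killed chain $\gamma^{1/N}M$. It shows that
$$Z_N(x,y)=\big(\mathbb E_x\gamma^{T_y/N}\big)^N$$
is a potential. Since $\mathbb E_x\gamma^{T_y/N}=1+H(x,y)\ln\gamma/N+o(1/N)$, we have $Z_N\to Z$.

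Let $K_N=Z_N^{-1}$. Then $\sum_{u\ne x}|K_N(x,u)|\le K_N(x,x)$. Also $Z_N(u,x)\le\gamma$ for $u\ne x$, since $T_x\ge1$ from $u$. Therefore
$$1=(K_NZ_N)(x,x)\ge(1-\gamma)K_N(x,x).$$
So the matrices $K_N$ are bounded, and a subsequence converges to some $K$ with $KZ=I$. This $K$ has nonpositive off-diagonal entries, nonnegative row sums, and diagonal at most $1/(1-\gamma)$.

It follows that $P_\gamma=I-(1-\gamma)K$ is substochastic. As $I-P_\gamma$ is invertible, the Perron–Frobenius theorem puts its spectral radius below $1$. Its Green function is $Z/(1-\gamma)$, and $Z$ has unit diagonal, so its hitting matrix is $Z$. ∎

### B.3 Theorem 4.4: PQEs for Hitting Times

Part 3 follows from Fact 2.1 and Theorem 4.2 with $s=1$, applied to $P_\gamma$ or to $\gamma M$. For parts 1 and 2, Fact 2.1 reduces the task to finding mixtures of rankings.

**One scale.** For $r>0$, apply Theorem 4.2 with $s=2$ to $P_\gamma$, where $\gamma=e^{-1/r}$. Choose one of the two rankings by a fair coin and call it $R_r$. Then $\rho_r=\mathbb E\pi_{R_r}$ lies between $\frac12\mathbb E\pi$ and $\mathbb E\pi$. Since $\frac12(1-e^{-1})^2>\frac16$,
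$$\rho_r\le\min(1,5H/r),\qquad \rho_r(x,y)\ge\tfrac16\ \text{ if }H(x,y)\ge r.\tag{10}$$

**Part 2.** Let $\rho=\sum_{j\in\mathbb Z}2^{j\theta}\rho_{2^j}$. For $x\ne y$, let $r$ be the power of two with $r\le H(x,y)<2r$. By (10),
$$\frac{r^\theta}{6(1-2^{-\theta})}\le\rho(x,y)\le\frac{r^\theta}{1-2^{-\theta}}+\frac{10\,r^\theta}{2^{1-\theta}-1}.$$
In particular the series converges, and $\rho$ is a mixture of the finitely many distinct $\pi_R$. Its distortion for $H^\theta$ is at most $12\big(1+10/(2^{1-\theta}-1)\big)=O(1/(1-\theta))$.

**Part 1.** Replace $R_r$ by a constant ranking whenever $R_r(u)>R_r(v)$ for some $u,v\in\mathcal X$ with $H(u,v)\le r/(60n^2)$. By (10) and a union bound, this happens with probability at most $1/12$. The resulting expectation $\rho'_r$ has three properties on $\mathcal X$:

- it satisfies the upper bound in (10);
- it is at least $1/12$ where $H\ge r$;
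- it vanishes where $r\ge60n^2H$.

Let $\rho=\sum_{j\in\mathbb Z}2^j\rho'_{2^j}$, and fix a pair of distinct states. The largest scale $2^j\le H$ contributes at least $H/24$, and all scales $2^j\le H$ together contribute at most $2H$. At most $1+\log_2(60n^2)$ larger scales contribute, each at most $5H$. Hence
$$H/24\le\rho\le\big(7+5\log_2(60n^2)\big)H.\qquad∎$$

### B.4 Corollary 4.5: Decompositions and Commute Times

For part 1, let $\pi$ be the maximum of $N=\lceil6\ln(2n^2)\rceil$ independent copies of $\pi_{R_r}$. By (10), with probability at least $1/2$ it equals $1$ on every pair of $\mathcal X$ with $H>r$. Conditioned on this event, $\mathbb E\pi\le10NH/r$.

For part 2, write the mixture for $H^\theta$ as $\rho=\sum_iw_i\pi_{R_i}$. Then
$$\rho(x,y)+\rho(y,x)=\sum_iw_i\,\mathbf 1[R_i(x)\ne R_i(y)].$$
This is an $\ell_1$ metric: encode each $R_i(x)$ as a one-hot vector scaled by $w_i/2$. Finally, $H(x,y)^\theta+H(y,x)^\theta$ is within a factor $2$ of $(H(x,y)+H(y,x))^\theta$. ∎
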